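# Sharp Regret Bounds for Central Path SPO: Exact Calibration and Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Central Path SPO learns a barrier-smoothed decision, converts it to a cost vector, and deploys an optimizer of that cost. Its existing guarantee bounds the regret $\mathcal E$ by the square root of the excess training loss $\mathcal E_\mu$, with a constant that depends on a cost bound and on the conditioning of the feasible set. We remove both dependencies. For the log barrier with $m$ constraints and smoothing level $\mu$, we find the exact worst-case calibration function. It gives $\mathcal E\le m(2\sqrt{\mu\mathcal E_\mu}+\mathcal E_\mu)$. With the universal barrier, the factor $m$ in this bound becomes $d+1$ on every $d$-dimensional convex body. In the worst case, no Legendre regularizer has a smaller linear coefficient, and no self-concordant barrier improves the square-root coefficient by more than a factor $\sqrt{1+1/d}$. We also give a closed-form, solver-free loss whose linear coefficient is arbitrarily close to $d+1$, and bounds for general self-concordant barriers and for mixed-integer programs.

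## 1 Introduction

Routing, scheduling and allocation decisions are often made by solving a linear program whose costs must be predicted. The resulting regret is hard to minimize directly, so predictors are trained on surrogate losses. A calibration bound converts excess surrogate loss into regret, and so says how accurately one has to train.

Central Path SPO (CP-SPO; Anonymous, 2027) trains an interior policy on the loss $c^\top z+\mu R(z)$, where $R$ is a Legendre regularizer. No solver is called until inference. Theorem 1 of that paper assumes that conditional mean costs have norm at most $B_C$, and proves

$$\mathcal E\le D\sqrt{2\mu\Lambda_\mu\mathcal E_\mu}.\tag{1}$$

Here $D$ is the diameter of the feasible set, and $\Lambda_\mu$ is the largest value of $\|\nabla^2R\|_{\rm op}$ at smoothed solutions of costs of norm at most $2B_C$. For the log barrier, the explicit version is

$$\mathcal E\le D\left(m+\frac{2B_Cr_0}{\mu}\right)\|A_0\|_{\rm op}\sqrt{2\mu\mathcal E_\mu},\tag{2}$$

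where $r_0$ is the radius of the feasible set about its analytic center, and $A_0$ is the constraint matrix with each row divided by its slack there. These constants grow when the costs grow or the coordinates are stretched.

Square-root bounds are also known for least squares (Hu et al., 2022), for SPO+ under distributional assumptions (Liu & Grigas, 2021), and for the solver-free WISE loss with bounded costs (Wan & Liu, 2026). Nowak-Vila et al. (2019) and Blondel (2019) express the calibration function of a Bregman surrogate as a variational problem, and bound it when the potential is strongly convex. The potential of CP-SPO is globally Lipschitz, so it is strongly convex only on bounded sets of costs.

A second line of work concerns linear bounds. Smooth, locally strongly convex losses cannot avoid a square root near zero (Frongillo & Waggoner, 2021). The convolutional Fenchel–Young losses of Cao et al. (2025) do have linear bounds, but evaluating them requires an optimization over the decision set. Our bounds keep the square-root term with a weight $\sqrt\mu$, and become linear once $\mathcal E_\mu\gg\mu$.

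**Our contribution.** We bound regret without estimating the error in the cost vector. Instead, we move the learned point in the direction from the deployed decision to a better one, and measure the change in the regularizer.

- In Section 3.2, we determine the exact worst-case bound for CP-SPO as originally defined. We then find the best dependence on the dimension that any regularizer can have. Neither result assumes bounded costs.
- In Section 3.3, we treat mixed-integer programs, for which Anonymous (2027) uses the method as a heuristic.
- In Section 4, we approach the optimal dependence on the dimension with a loss given by an explicit formula.

## 2 Problem Formulation and Notation

Let $\mathcal Z\subset\mathbb R^d$, $d\ge1$, be compact and convex with nonempty interior. For a polytope we write $\mathcal Z=\{z:Az\le b\}$, with $m$ slacks $s_j(z)=b_j-a_j^\top z$ that are positive in the interior. Its log barrier is $V=-\sum_j\log s_j$.

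Contexts and costs $(X,C)$ satisfy $\mathbb E\|C\|<\infty$, and $c_*(x)=\mathbb E[C\mid X=x]$. Fix $\mu>0$ and a Legendre regularizer $R$ (Appendix A). Let $z^R_\mu(c)$ minimize $\ell(z,c)=c^\top z+\mu R(z)$.

A measurable policy outputs $z(x)\in\operatorname{int}\mathcal Z$. CP-SPO recovers a cost and deploys a decision by

$$\hat c(x)=-\mu\nabla R(z(x)),\qquad y(x)\in\arg\min_{w\in\mathcal Z}\hat c(x)^\top w,$$

with any measurable tie-breaking rule. Define

$$\Delta(z,c)=\ell(z,c)-\min_{z'}\ell(z',c),\qquad \operatorname{Reg}(y,c)=\max_{w\in\mathcal Z}c^\top(y-w).$$

The excess training loss and the regret are

$$\mathcal E_\mu=\mathbb E\,\Delta(z(X),c_*(X)),\qquad \mathcal E=\mathbb E\operatorname{Reg}(y(X),c_*(X)).$$

These are the quantities in (1).

Our lower bounds also cover other deployment rules. A *consistent decoder* is any map from interior points to decisions, possibly randomized, that sends $z^R_\mu(c)$ to an optimizer of $c$ for every $c$.

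## 3 Regret Bounds by Exchanging Decisions

### 3.1 The exchange bound

If $w$ is cheaper than the deployed decision $y$, moving from $z$ to $z+\lambda(w-y)$ lowers the linear part of the loss. The policy can be nearly optimal only if the regularizer rises by a comparable amount. For a nonempty set of costs $\mathcal K$, define

$$R_{\mathcal K}(z)=\sup_{c\in\mathcal K}\{-c^\top z/\mu-R^*(-c/\mu)\},\qquad \Gamma_{\mathcal K}(\lambda)=\sup_{z,y,w}\{R_{\mathcal K}(z+\lambda(w-y))-R(z)\}.$$

The last supremum is over $z\in\operatorname{int}\mathcal Z$, maximizers $y$ of $\nabla R(z)^\top y$ on $\mathcal Z$, and $w\in\mathcal Z$. When $\mathcal K=\mathbb R^d$, we have $R_{\mathcal K}=R$ and write $\Gamma$.

**Lemma 1** (Exchange bound)**.** *If $c_*(X)\in\mathcal K$ almost surely, then for every $\lambda>0$,*

$$\lambda\mathcal E\le\mathcal E_\mu+\mu\Gamma_{\mathcal K}(\lambda).\tag{3}$$

*No smaller additive constant is valid for all such laws, policies and tie-breaking rules.*

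The lemma is a dual form of the variational formulas of Nowak-Vila et al. (2019) and Blondel (2019). In this language, (1) is the estimate $\Gamma_{\mathcal K}(\lambda)\le D^2\Lambda_\mu\lambda^2/2$ for the ball $\mathcal K$ of radius $B_C$. Our results come from controlling $\Gamma$ with no restriction on the costs.

### 3.2 Theoretical guarantees

For $g\ge0$, let

$$\psi(g)=\sqrt{1+g^2}-1-\log\frac{1+\sqrt{1+g^2}}2 .$$

This function is convex and strictly increasing. It behaves like $g^2/4$ near zero and like $g$ at infinity.

**Theorem 2** (Exact calibration of the log barrier)**.** *Let $R=V$ on a polytope with $m$ constraints. Every policy satisfies*

$$\psi\!\left(\frac{\mathcal E}{m\mu}\right)\le\frac{\mathcal E_\mu}{\mu},\qquad\text{and}\qquad \mathcal E\le m\left(2\sqrt{\mu\mathcal E_\mu}+\mathcal E_\mu\right).\tag{4}$$

*Conversely, fix $m\ge2$, $g\ge0$ and any consistent decoder. On the simplex with $m$ facets, there are a deterministic cost and a sequence of policies with $\mathcal E=m\mu g$ and $\mathcal E_\mu\to\mu\psi(g)$.*

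Thus $\psi$ cannot be increased at any point. The proof is in Appendix B.2. It also gives (4) for the log-determinant barrier of an $m\times m$ linear matrix inequality.

**Comparison with the earlier bound.** Bound (4) improves on (2) whenever the right side of (2) is positive and below the trivial bound $DB_C$. To see this, note that the ball of radius $1/\|A_0\|_{\rm op}$ about the analytic center is feasible. Hence $r_0\|A_0\|_{\rm op}\ge1$ and $D\|A_0\|_{\rm op}\ge2$. With $t=\mathcal E_\mu/\mu$, the right side of (2) is therefore at least $(m\mu+DB_C)\sqrt{8t}$. If this is below $DB_C$, then $t<1/8$, and so $2\sqrt t+t<\sqrt{8t}$.

On the standard simplex, the coefficient of $\sqrt{\mu\mathcal E_\mu}$ falls from more than $2m^2$ to $2m$. The gain is unbounded as $B_C/\mu$ grows or the simplex is stretched. Our explicit constants are worst-case ones: on a well-conditioned instance with small costs, the implicit constant in (1) can be smaller. Lemma 1, optimized over $\lambda$, is never worse than either bound.

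**Theorem 3** (Self-concordant barriers)**.** *Let $R$ be a $\nu$-self-concordant barrier on a convex body. Every policy satisfies*

$$\mathcal E\le2(\nu+2\sqrt\nu)\left(\sqrt{2\mu\mathcal E_\mu}+\mathcal E_\mu\right).$$

The proof (Appendix B.3) works in the local norm of the barrier, as is common in online learning (Abernethy et al., 2008).

**Dependence on the dimension.** For the log barrier, the linear coefficient $m$ is necessary even in $\mathbb R^3$ with no redundant constraints (Appendix B.5). A bound in terms of $d$ needs another regularizer. The *universal barrier* of Nesterov & Nemirovskii (1994) is $R(z)=\log\operatorname{vol}((\mathcal Z-z)^\circ)$, where $\circ$ denotes the polar body. It is $d$-self-concordant (Lee & Yue, 2021).

**Theorem 4** (Optimal dependence on the dimension)**.**

*(a) On every convex body in $\mathbb R^d$, with the universal barrier, every policy satisfies*

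$$\mathcal E\le(d+1)\left(2\sqrt{\mu\mathcal E_\mu}+\mathcal E_\mu\right).\tag{5}$$

*(b) On a $d$-simplex, fix any Legendre regularizer $R$ and any consistent decoder. Suppose that $\alpha,L\ge0$ and that $\mathcal E\le\alpha\sqrt{\mu\mathcal E_\mu}+L\mathcal E_\mu$ for all deterministic costs and all policies. Then $L\ge d+1$. If $R$ is a self-concordant barrier, then also $\alpha\ge2\sqrt{d(d+1)}$.*

A lower bound on $\alpha$ needs a normalization such as self-concordance, because scaling $R$ down reduces $\alpha$. For the universal barrier itself, both coefficients in (5) are exact. Indeed, on a simplex it equals $V$ plus a constant, and Theorem 2 applies.

Part (a) rests on a moment inequality for pairs of nonnegative log-concave variables, which we derive from a theorem of Ball (1988). Bubeck & Eldan (2019) and Lee & Yue (2021) used one-dimensional moment inequalities in a similar way to bound barrier parameters. The proofs are in Appendices B.4 and B.5.

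### 3.3 Mixed-integer programs

Let $S$ be a nonempty compact subset of the polytope $\mathcal Z$, such as its mixed-integer points. Train with the log barrier of $\mathcal Z$, and deploy $y\in\arg\min_{w\in S}\hat c^\top w$. Write $\operatorname{Reg}_S$ and $\mathcal E_S$ for regret relative to $S$. The integrality gap of a cost is

$$G(c)=\min_{w\in S}c^\top w-\min_{w\in\mathcal Z}c^\top w.$$

**Theorem 5** (Regret after training on a relaxation)**.** *For every interior point $z$ and every cost $c$,*

$$\operatorname{Reg}_S(y,c)\le\big(m\mu+G(\hat c)\big)\,\psi^{-1}\!\big(\Delta(z,c)/\mu\big).\tag{6}$$

*The coefficient of $G(\hat c)$ cannot be reduced. If $\|c_*(X)\|\le B_C$ almost surely and $\bar G=(\mathbb E\,G(c_*(X))^2)^{1/2}$, then*

$$\mathcal E_S\le4(m\mu+\bar G)\sqrt{\mathcal E_\mu/\mu}+DB_C\,\mathcal E_\mu/\mu.\tag{7}$$

The gap changes the constant but adds no bias. See Appendix B.6.

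## 4 A Solver-Free Method with Near-Optimal Constants

The universal barrier is defined by a volume, which makes it unsuitable for a training loop. For polytopes, we obtain nearly the same guarantee from an explicit loss.

### 4.1 The regularizer

Put $N=d+1$ and $\tilde a_j=(b_j,-a_j)\in\mathbb R^N$. For $q\ge2$ and an invertible $N\times N$ matrix $B$, define

$$\rho_q(z,B)=\frac Nq\log\sum_{j=1}^m\left(\frac{\|B\tilde a_j\|}{s_j(z)}\right)^{q}-\log|\det B|,\qquad R_q(z)=\min_B\rho_q(z,B).$$

The inner problem is the determinant maximization that defines $\ell_q$ Lewis weights (Lewis, 1978; Cohen & Peng, 2015). The function $R_q$ is a homogeneous-coordinate version of the barrier of Lee & Sidford (2019). On a simplex, it equals $V$ plus a constant.

### 4.2 Training and inference

**Training.** The model outputs an interior point $z(x)$ together with a triangular matrix $B(x)$ with positive diagonal. It is trained on

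$$c^\top z+\mu\rho_q(z,B).\tag{8}$$

By QR factorization, the restriction to triangular matrices does not change the minimum. The loss and its gradient take $O(md^2)$ operations and involve no inner optimization.

**Inference.** Discard $B(x)$ and compute the $\ell_q$ Lewis weights $\omega_j$ of the vectors $\tilde a_j/s_j(z)$. Then solve the linear program with cost

$$\hat c=-\mu\nabla R_q(z)=-\mu\sum_j\omega_j\frac{a_j}{s_j(z)}.\tag{9}$$

For $q\ge4$, the weights can be found to relative accuracy $\delta$ with $O(q^3\log(mq/\delta))$ leverage-score computations (Fazel et al., 2022). Our guarantee treats this step and the final solve as exact.

### 4.3 Guarantees for this method

Let $\mathcal E_\mu^+$ be the expected excess of (8) over its conditional minimum in $(z,B)$.

**Theorem 6** (Regret of the explicit loss)**.** *The regularizer $R_q$ is Legendre. With $L=(d+1)m^{1/q}$, every policy satisfies both*

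$$\mathcal E\le L\left(\mathcal E_\mu^++\sqrt{2(d+1)(q+1)\,\mu\mathcal E_\mu^+}\right),\tag{10}$$

$$\mathcal E\le L\left(q\,\mathcal E_\mu^++2\sqrt{(q+1)\,\mu\mathcal E_\mu^+}\right).\tag{11}$$

For $q\ge\log m/\log(1+\varepsilon)$, the linear coefficient in (10) is at most $(1+\varepsilon)(d+1)$. By Theorem 4(b), this is optimal up to the factor $1+\varepsilon$. For $q=\max\{4,\log m\}$, both coefficients in (11) are within $O(\log m)$ of those in (5). The proof is in Appendix B.7.

## 5 Conclusion

The worst-case regret of CP-SPO is determined by the excess loss, the smoothing level and the number of constraints. A better barrier replaces the number of constraints by $d+1$, and no regularizer lowers the linear coefficient further on the simplex.

We do not know whether the exact function $\psi$ also applies to the universal barrier. The method of Section 4 needs $O(d^2)$ extra outputs, and we have not tested it experimentally.

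## A Mathematical Setting

**Regularizers.** A Legendre regularizer is a closed convex function whose domain has interior $\operatorname{int}\mathcal Z$. It is differentiable and strictly convex there, and its gradient norm diverges at the boundary. Its conjugate $R^*$ is finite everywhere. The map $c\mapsto z^R_\mu(c)$ is a homeomorphism from $\mathbb R^d$ onto $\operatorname{int}\mathcal Z$, with inverse $-\mu\nabla R$. For the standard simplex, all derivatives are taken in its affine hull.

**Self-concordance.** Write $\|h\|_z^2=h^\top\nabla^2R(z)h$. A $\nu$-self-concordant barrier is a convex $C^3$ function that diverges at the boundary and satisfies $|D^3R(z)[h,h,h]|\le2\|h\|_z^3$ and $|\nabla R(z)^\top h|\le\sqrt\nu\|h\|_z$. On a convex body, its Hessian is positive definite and $\nu\ge1$. We use two facts from Nesterov (2004, Theorems 4.1.5, 4.1.8 and 4.2.5).

- **(S1)** If $\|h\|_z<1$, then $z+h$ is interior and $R(z+h)\le R(z)+\nabla R(z)^\top h+\Omega(\|h\|_z)$, where $\Omega(t)=-t-\log(1-t)$.
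- **(S2)** If $w\in\mathcal Z$ and $\nabla R(z)^\top(w-z)\ge0$, then $\|w-z\|_z\le\nu+2\sqrt\nu$.

**Log-concavity.** A law with a log-concave density is a log-concave measure, and so is each of its linear images. We use two further facts.

- **(L1)** A nonnegative log-concave random variable satisfies $\mathbb EU^k\le k!\,(\mathbb EU)^k$ for all integers $k\ge1$ (Karlin et al., 1961).
- **(L2)** If $f:\mathbb R^2\to[0,\infty)$ is even and log-concave with $0<\int f<\infty$, then $x\mapsto\left(\int_0^\infty2rf(rx)\,dr\right)^{-1/2}$ is a norm (Ball, 1988, Theorem 5).

## B Theoretical Results and Proofs

Unless stated otherwise, $(z,y,w)$ is a triple as in the definition of $\Gamma$, and $\hat c=-\mu\nabla R(z)$. For polytopes, put

$$u_j=\frac{s_j(y)}{s_j(z)}\ge0,\qquad v_j=\frac{s_j(w)}{s_j(z)}\ge0 .$$

The slacks at $z+\lambda(w-y)$ are then $s_j(z)(1-\lambda u_j+\lambda v_j)$.

### B.1 The Exchange Bound

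*Proof of Lemma 1.* Since $\Delta(z,c)=c^\top z+\mu R(z)+\mu R^*(-c/\mu)$,

$$\lambda c^\top(y-w)-\Delta(z,c)=-c^\top\big(z+\lambda(w-y)\big)-\mu R^*(-c/\mu)-\mu R(z).$$

Take the supremum over $c\in\mathcal K$ and all triples. This gives

$$\sup_{c,z,y}\{\lambda\operatorname{Reg}(y,c)-\Delta(z,c)\}=\mu\Gamma_{\mathcal K}(\lambda).$$

Taking expectations proves (3). Deterministic costs and constant policies approach the supremum. □

**Lemma B.1** (Conversion)**.** *If $\Gamma(\theta/L)\le K\theta^2/(1-\theta)$ for all $\theta\in(0,1)$, then $\mathcal E\le L(\mathcal E_\mu+2\sqrt{K\mu\mathcal E_\mu})$.*

*Proof.* Put $\theta=1/(1+r)$ and $\lambda=\theta/L$ in (3). Then $\mathcal E/L\le(1+r)\mathcal E_\mu+K\mu/r$. Take the infimum over $r>0$. □

**Lemma B.2** (Forcing a vertex)**.** *Let $\mathcal Z$ be a polytope, and let $y$ be a vertex that minimizes $\hat c=-\mu\nabla R(z)$. There are interior points tending to $z$ at which every consistent decoder returns $y$.*

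*Proof.* Choose a cost $c_y$ whose unique minimizer is $y$. For $\delta>0$, the vertex $y$ is also the unique minimizer of $\hat c+\delta c_y$. A consistent decoder must return it at $z^R_\mu(\hat c+\delta c_y)$. These points tend to $z$ as $\delta\downarrow0$. □

### B.2 Proof of Theorem 2

**Upper bound.** For every $z'\in\mathcal Z$,

$$\hat c^\top(z'-z)=\mu\left(\sum_j\frac{s_j(z')}{s_j(z)}-m\right).\tag{12}$$

Let $P=\sum_ju_j$ and $Q=\sum_jv_j$. Optimality of $y$ against $z$ and against $w$ gives $P\le m$ and $P\le Q$. If $\lambda P<1$, then each factor below is positive, and

$$\prod_j(1-\lambda u_j+\lambda v_j)\ge\prod_j(1-\lambda u_j)\prod_j(1+\lambda v_j)\ge(1-\lambda P)(1+\lambda Q)\ge1-\lambda^2P^2.\tag{13}$$

Thus $\Gamma(\theta/m)\le-\log(1-\theta^2)$ for $0<\theta<1$. Lemma 1 gives

$$\theta\frac{\mathcal E}{m\mu}+\log(1-\theta^2)\le\frac{\mathcal E_\mu}{\mu}.$$

The concave function $\theta g+\log(1-\theta^2)$ is maximized where $g=2\theta/(1-\theta^2)$. At that point, $\theta g=\sqrt{1+g^2}-1$ and $1-\theta^2=2/(1+\sqrt{1+g^2})$. The maximum is therefore $\psi(g)$, which proves the first inequality in (4). The second follows from $-\log(1-\theta^2)\le\theta^2/(1-\theta)$ and Lemma B.1.

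**Sharpness.** Let $\mathcal Z=\{z\in\mathbb R^m_{\ge0}:\sum_jz_j=1\}$, and choose $\theta\in[0,1)$ with $g=2\theta/(1-\theta^2)$. For an interior point with $z_1=z_2=\epsilon$, set

$$z_*=z+\theta\epsilon(e_2-e_1),\qquad c_j=\mu/z_{*,j}.$$

Then $z_*=z^V_\mu(c)$, and

$$c_1-c_2=\frac{\mu g}{\epsilon},\qquad \Delta(z,c)=\mu\theta g+\mu\log(1-\theta^2)=\mu\psi(g).\tag{14}$$

Take $z$ to be the barycenter, so that $\epsilon=1/m$. Every vertex minimizes $\hat c$, and $e_2$ minimizes $c$. Lemma B.2 with $y=e_1$ gives policies with regret $m\mu g$. Their excess loss tends to $\mu\psi(g)$ by continuity. □

**Matrix constraints.** Suppose $\mathcal Z=\{z:M(z)\succeq0\}$, where $M$ is affine, of size $m\times m$, and positive definite in the interior. Let $R=-\log\det M$. Put $u=M(z)^{-1/2}M(y)M(z)^{-1/2}$, define $v$ likewise from $w$, and let $P,Q$ be their traces. Again $P\le\min\{m,Q\}$. Since $(I-\lambda u)^{-1}\succeq I$,

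$$\det(I-\lambda u+\lambda v)\ge\det(I-\lambda u)\left(1+\lambda\operatorname{tr}\big((I-\lambda u)^{-1}v\big)\right)\ge(1-\lambda P)(1+\lambda Q).$$

This replaces (13), and (4) follows as before.

### B.3 Proof of Theorem 3

Let $\kappa=\nu+2\sqrt\nu$, let $0<t<1/\kappa$, and put $\gamma=\nabla R(z)^\top(y-z)\ge0$. By (S2) and (S1),

$$R(z-t(y-z))\le R(z)-t\gamma+\Omega(t\kappa).\tag{15}$$

We claim that

$$R(z+t(w-z))\le R(z)+t\gamma+\Omega(t\kappa).\tag{16}$$

Let $\phi(s)=R(z+s(w-z))$ on $[0,t]$. There are three cases.

- If $\phi'(0)\ge0$, apply (S2) and (S1) at $z$. Optimality of $y$ gives $\phi'(0)\le\gamma$, and (16) follows.
- If $\phi'(t)\le0$, convexity gives $\phi(t)\le\phi(0)$.
- Otherwise $\phi'(s)=0$ for some $s\in(0,t)$. At $z'=z+s(w-z)$, fact (S2) gives $\|w-z'\|_{z'}\le\kappa$. The step from $z'$ to $z+t(w-z)$ is $\frac{t-s}{1-s}(w-z')$, and $\frac{t-s}{1-s}\le t$. By (S1), $\phi(t)\le\phi(s)+\Omega(t\kappa)\le\phi(0)+\Omega(t\kappa)$.

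The midpoint of the points in (15) and (16) is $z+\frac t2(w-y)$. With $\theta=t\kappa$, convexity gives

$$\Gamma\!\left(\frac{\theta}{2\kappa}\right)\le\Omega(\theta)\le\frac{\theta^2}{2(1-\theta)}.$$

Apply Lemma B.1 with $L=2\kappa$ and $K=1/2$. □

### B.4 The Universal Barrier

#### B.4.1 An Inequality for Log-Concave Pairs

**Lemma B.3.** *Let $(U,W)$ have a log-concave law on $[0,\infty)^2$, with $\mathbb EU=\mathbb EW=1$. Then $\mathbb E(U-W)^2\le2$, and*

$$\log\mathbb Ee^{\theta(U-W)}\le\frac{\theta^2}{1-\theta}\qquad(0\le\theta<1).$$

*Proof.* Define $f(s,t)=\mathbb P(U\ge|s|,\,W\ge|t|)$. This function is even. It is log-concave because the law is log-concave and the absolute value is convex. Its integral is $4\,\mathbb E[UW]$, which is finite by (L1). The integral is positive, since a log-concave variable with mean one has no atom at zero.

Consider the unit ball of the norm in (L2). By polar coordinates, its area is $\int f$. Write $\sigma_U^2=\mathbb EU^2$ and $\sigma_W^2=\mathbb EW^2$. Since $\int_0^\infty2rf(r,0)\,dr=\sigma_U^2$, the ball contains $(\pm\sigma_U,0)$. Likewise it contains $(0,\pm\sigma_W)$. By convexity it contains the rhombus on these four points, whose area is $2\sigma_U\sigma_W$. Hence

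$$\mathbb E[UW]\ge\tfrac12\sigma_U\sigma_W.\tag{17}$$

Together with (L1), this gives

$$\mathbb E(U-W)^2\le\sigma_U^2+\sigma_W^2-\sigma_U\sigma_W\le\max\{\sigma_U^2,\sigma_W^2\}\le2 .$$

The rest is Bernstein's argument. For real $x$, we have $e^x\le1+x+x^2/2+\sum_{k\ge3}x_+^k/k!$. Also $(U-W)_+\le U$ and $\mathbb EU^k\le k!$. Therefore

$$\mathbb Ee^{\theta(U-W)}\le1+\sum_{k\ge2}\theta^k=1+\frac{\theta^2}{1-\theta}.\qquad\square$$

Inequality (17) is an analogue of the reverse Cauchy–Schwarz inequality for concave functions on an interval (Bellman, 1956). Independent exponential variables give equality in it and in the variance bound.

#### B.4.2 Proof of Theorem 4(a)

We use the integral representation of Güler (1996). Let $\mathcal A$ be the cone of affine functions that are nonnegative on $\mathcal Z$, with Lebesgue measure on their $d+1$ coefficients. For interior $z$, each nonzero $\xi\in\mathcal A$ can be written as

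$$\xi(z')=r\big(1-a^\top(z'-z)\big),\qquad r>0,\quad a\in(\mathcal Z-z)^\circ ,$$

and $d\xi=r^d\,dr\,da$. Hence

$$\int_{\mathcal A}e^{-\xi(z)}\,d\xi=d!\,e^{R(z)}.\tag{18}$$

If $z$ is not interior, some nonzero $\xi_0\in\mathcal A$ has $\xi_0(z)\le0$. The integral then diverges along a half-cylinder in the direction $\xi_0$. So (18) holds on all of $\mathbb R^d$, with $R=+\infty$ off the interior.

Fix a triple $(z,y,w)$, and draw $\xi$ from the log-concave density proportional to $e^{-\xi(z)}$ on $\mathcal A$. The variable $\xi(z)=r$ has a Gamma law with mean $d+1$. Differentiating (18) gives

$$\hat c^\top(z'-z)=\mu\big(\mathbb E\xi(z')-(d+1)\big).$$

Put $P=\mathbb E\xi(y)$ and $Q=\mathbb E\xi(w)$, which are positive. Optimality of $y$ gives $P\le d+1$ and $P\le Q$.

Lemma B.3 applies to $U=\xi(y)/P$ and $W=\xi(w)/Q$. Moreover, $\xi(y)-\xi(w)\le P(U-W)$. For $\lambda=\theta/(d+1)$ with $0<\theta<1$, formula (18) gives

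$$R(z+\lambda(w-y))-R(z)=\log\mathbb Ee^{\lambda(\xi(y)-\xi(w))}\le\frac{(\lambda P)^2}{1-\lambda P}\le\frac{\theta^2}{1-\theta}.$$

Apply Lemma B.1 with $L=d+1$ and $K=1$. □

### B.5 Proof of Theorem 4(b)

The statement is affine invariant, so take the standard simplex in $\mathbb R^{d+1}$. Let $z_0$ minimize $R$. Every vertex minimizes the cost recovered at $z_0$. By Lemma B.2 and continuity, for every $i$ and $c$,

$$\operatorname{Reg}(e_i,c)\le\alpha\sqrt{\mu\Delta(z_0,c)}+L\,\Delta(z_0,c).\tag{19}$$

**The linear coefficient.** Choose $i$ with $z_{0,i}\le1/(d+1)$, and take $c=te_i$ with $t>0$. The regret of $e_i$ is $t$. Since $\min_z\ell(z,c)\ge\mu R(z_0)$, we have $\Delta(z_0,c)\le t/(d+1)$. Letting $t\to\infty$ in (19) gives $L\ge d+1$.

**The square-root coefficient.** Let $H=\nabla^2R(z_0)$, acting on the tangent space. By (S1), the ellipsoid $\{z_0+h:h^\top Hh\le1\}$ lies in the simplex. The ellipsoid of largest volume in a regular simplex is its inscribed ball, which here has radius $(d(d+1))^{-1/2}$. By the arithmetic–geometric mean inequality,

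$$\frac{\operatorname{tr}H}{d}\ge(\det H)^{1/d}\ge d(d+1).$$

On the tangent space, $\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top=(d+1)I$. So the average of $h^\top Hh$ over the edges $h=e_j-e_i$ is $2\operatorname{tr}H/d$. Fix an edge with $h^\top Hh\ge2d(d+1)$.

Take $c=-\mu\nabla R(z_0+th)$. As $t\downarrow0$,

$$\operatorname{Reg}(e_i,c)\ge-c^\top h=\mu t\,h^\top Hh+o(t),\qquad \Delta(z_0,c)=\tfrac12\mu t^2\,h^\top Hh+o(t^2).$$

Then (19) gives $\alpha\ge\sqrt{2h^\top Hh}\ge2\sqrt{d(d+1)}$. □

**The log barrier in dimension three.** Let $m\ge4$, and let $p_1,\dots,p_{m-1}$ be equally spaced unit vectors in $\mathbb R^2$. The pyramid $\{(x,\tau):\tau\ge0,\ p_j^\top x\le1-\tau\text{ for all }j\}$ has $m$ facets and analytic center $(0,1/m)$. For the objective $t\tau$, the apex has regret $t$, and the center has excess loss at most $t/m$. The argument for the linear coefficient then gives $L\ge m$.

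### B.6 Proof of Theorem 5

Now $y$ and $w$ minimize $\hat c$ and $c$ over $S$. Define $P,Q$ as in Appendix B.2. By (12), we still have $P\le Q$, and

$$P=m+\hat c^\top(y-z)/\mu\le\bar P:=m+G(\hat c)/\mu .$$

Take $\lambda=\theta/\bar P$ with $0<\theta<1$. By (13),

$$\Delta(z,c)\ge\ell(z,c)-\ell(z+\lambda(w-y),c)\ge\frac{\theta}{\bar P}\operatorname{Reg}_S(y,c)+\mu\log(1-\theta^2).$$

Maximizing over $\theta$ proves (6).

For sharpness, use (14) with $g>0$, $m=3$, $S=\{e_1,e_2\}$ and $z=(\epsilon,\epsilon,1-2\epsilon)$. An arbitrarily small perturbation of $z$ forces $y=e_1$. The regret is $\mu g/\epsilon$, while $\psi^{-1}(\Delta/\mu)=g$ and $G(\hat c)\le\mu/\epsilon$. Letting $\epsilon\to0$ shows that the coefficient of $G(\hat c)$ must be at least one.

To prove (7), let $z_*=z^V_\mu(c)$ and $r_j=s_j(z)/s_j(z_*)$. Identity (12), applied at $z_*$, gives

$$\Delta=\mu\sum_j(r_j-1-\log r_j),\qquad \operatorname{Reg}_S=\mu\sum_jr_j(u_j-v_j),\qquad \mu\sum_jr_jv_j\le K_c:=m\mu+G(c).$$

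Let $r_+$ and $r_-$ be the largest and smallest $r_j$, and put $\tau=(r_+-r_-)/(r_++r_-)$. We claim that $\tau^2\le\Delta/\mu$. This is clear if $\tau=0$. Otherwise, keep two terms of the sum and use $x-2\ge2\log(x/2)$:

$$\frac\Delta\mu\ge r_++r_--2-\log(r_+r_-)\ge\log\frac{(r_++r_-)^2}{4r_+r_-}=-\log(1-\tau^2)\ge\tau^2.$$

Next, $\sum_jr_ju_j\le r_+P\le r_+Q\le(r_+/r_-)\sum_jr_jv_j$. Hence $\operatorname{Reg}_S\le2K_c\tau/(1-\tau)$. Multiplying by $1-\tau^2$ gives $(1-\tau^2)\operatorname{Reg}_S\le4K_c\tau$. Since $\operatorname{Reg}_S\le DB_C$,

$$\operatorname{Reg}_S\le4K_c\sqrt{\Delta/\mu}+DB_C\,\Delta/\mu .$$

Take expectations and apply the Cauchy–Schwarz inequality. □

### B.7 The Explicit Loss

#### B.7.1 Lewis Weights and the Regularizer

The vectors $\tilde a_j$ span $\mathbb R^N$. Indeed, suppose $Az'=tb$, where we may assume $t\ge0$. For interior $z$, we have $A(tz-z')=t(Az-b)\le0$. Boundedness of $\mathcal Z$ forces $tz=z'$, and then $t=0$ and $z'=0$.

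Fix an interior point $z$. The function $\rho_q(z,\cdot)$ is invariant under scaling, and it is coercive on $\{|\det B|=1\}$. It therefore has a minimizer $\bar B$. Put

$$t_j=\frac{\|\bar B\tilde a_j\|}{s_j(z)},\qquad \omega_j=t_j^q,\qquad f_j=\frac{\bar B\tilde a_j}{\|\bar B\tilde a_j\|},$$

and scale $\bar B$ so that $\sum_j\omega_j=N$. Stationarity along $(I+\epsilon M)\bar B$, for all $M$, gives

$$\sum_j\omega_jf_jf_j^\top=I.\tag{20}$$

This is the equation defining the Lewis weights. Testing it on $f_j$ shows that $0<\omega_j\le1$.

**Lemma B.4.** *For every $z'\in\mathcal Z$, the ratios $h_j=s_j(z')/s_j(z)$ satisfy $0<\max_jh_j\le m^{1/q}\sum_j\omega_jh_j$.*

*Proof.* We have $h_j=t_jf_j^\top\eta$, where $\eta=\bar B^{-\top}(1,z')\ne0$. By (20), the $h_j$ are not all zero. The inequality is homogeneous in $\eta$, so take $\|\eta\|=1$. Then $0\le f_j^\top\eta\le1$ and $h_j\le1$.

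The numbers $\pi_j=\omega_j(f_j^\top\eta)^2$ sum to one and satisfy $\pi_j\le t_j^q$. By convexity,

$$\sum_j\omega_jh_j\ge\sum_jt_j\pi_j\ge\sum_j\pi_j^{1+1/q}\ge m^{-1/q}.\qquad\square$$

**Lemma B.5.** *The function $R_q$ is Legendre, and its gradient is given by (9).*

*Proof.* For invertible $M$, concavity of the logarithm and (20) give

$$\sum_j\omega_j\log\|Mf_j\|\ge\tfrac12\sum_j\omega_jf_j^\top\log(M^\top M)f_j=\log|\det M|.$$

This is a form of the determinant inequality of Ball (1989). For interior $z'$,

$$\rho_q(z',M\bar B)-R_q(z)=\frac Nq\log\sum_j\frac{\omega_j}N\left(\|Mf_j\|\frac{s_j(z)}{s_j(z')}\right)^q-\log|\det M|.\tag{21}$$

Apply Jensen's inequality and then the determinant inequality, and minimize over $M$. We obtain

$$R_q(z)-\sum_j\omega_j\log\frac{s_j(z')}{s_j(z)}\le R_q(z')\le\rho_q(z',\bar B).$$

The outer functions are smooth in $z'$ and agree at $z$. So $R_q$ is differentiable at $z$, with gradient $\sum_j\omega_ja_j/s_j(z)$. The lower function is strictly convex, so $R_q$ lies strictly above its tangent plane away from $z$. As $z$ is arbitrary, $R_q$ is strictly convex. The lower function also diverges at the boundary. Hence so do $R_q$ and, by convexity, $\|\nabla R_q\|$. □

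#### B.7.2 Proof of Theorem 6

Since $R_q=\min_B\rho_q$, the excess loss for $R_q$ satisfies $\mathcal E_\mu\le\mathcal E^+_\mu$. It suffices to prove both bounds with $\mathcal E_\mu$.

Put $P=\sum_j\omega_ju_j$ and $Q=\sum_j\omega_jv_j$. By (9) and optimality of $y$, we have $0<P\le\min\{N,Q\}$. Lemma B.4 places both $u_j$ and $(P/Q)v_j$ in $[0,L]$. Draw an index $J$ with probabilities $\omega_j/N$, and set

$$T=\frac{u_J-(P/Q)v_J}{L}.$$

Then $|T|\le1$, $\mathbb ET=0$, and $\mathbb ET_-=\mathbb ET_+\le P/(NL)\le1/L$.

Let $\lambda=\theta/L$ with $0<\theta<1$. Then $1-\lambda u_J+\lambda v_J\ge1-\theta T>0$. Taking $M=I$ in (21) gives

$$R_q(z+\lambda(w-y))-R_q(z)\le\frac Nq\log\mathbb E(1-\theta T)^{-q}.$$

Convexity on $[0,1]$ and on $[-1,0]$ gives

$$(1-\theta T)^{-q}\le1+T_+\big[(1-\theta)^{-q}-1\big]+T_-\big[(1+\theta)^{-q}-1\big].$$

With $\chi=(1-\theta)^{-q}+(1+\theta)^{-q}-2\ge0$, it follows that

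$$\Gamma(\theta/L)\le\frac Nq\log\left(1+\frac\chi L\right).\tag{22}$$

**Proof of (10).** Since $L\ge2$,

$$1+\frac\chi L\le1+\frac\chi2=(1-\theta^2)^{-q/2}\cosh(q\operatorname{artanh}\theta).$$

We have $\log\cosh x\le x^2/2$. Both $-\log(1-\theta^2)$ and $\operatorname{artanh}^2\theta$ are at most $\theta^2/(1-\theta^2)$, the latter because $x\le\sinh x$ for $x\ge0$. Thus

$$\Gamma(\theta/L)\le\frac{N(q+1)}2\cdot\frac{\theta^2}{1-\theta},$$

and Lemma B.1 gives (10).

**Proof of (11).** For $k\ge2$,

$$\binom{q+k-1}{k}=\frac{q(q+1)}2\prod_{i=3}^k\frac{q+i-1}{i}\le\frac{q(q+1)}2\,q^{k-2}.$$

For $q\theta<1$, the binomial series therefore gives

$$\chi=2\sum_{k\ge2\text{ even}}\binom{q+k-1}{k}\theta^k\le\frac{q(q+1)\theta^2}{1-q\theta}.$$

Since $N\le L$, the right side of (22) is at most $\chi/q$. Writing $\vartheta=q\theta$, we get

$$\Gamma\!\left(\frac{\vartheta}{qL}\right)\le\frac{q+1}{q^2}\cdot\frac{\vartheta^2}{1-\vartheta}\qquad(0<\vartheta<1).$$

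Lemma B.1, with $qL$ in place of $L$ and $K=(q+1)/q^2$, gives (11). □
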